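# Polynomial Inapproximability of Extensive-Form Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form adversarial team game, players with a common utility face one opponent. Celli and Gatti showed that the best-response problem of a team of two is APX-hard, and that its approximation ratio decays exponentially with the depth of the tree when the depth is fixed. We prove that the problem is NP-hard to approximate within a factor polynomial in the size of the tree. The same holds for the team-maxmin value, with or without a correlation device. The result needs only two teammates, binary payoffs and no chance moves. For best responses and for the correlated value it is optimal up to the constant in the exponent. To our knowledge, a polynomial factor was not known for any fixed number of teammates, even under the gap exponential time hypothesis. The proof constructs a multi-round two-prover proof system for NP with logarithmically many random bits and answer bits and polynomially small error.

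## 1 Introduction

Adversarial team games were introduced by von Stengel and Koller (1997). Celli and Gatti (2018) studied them in extensive form. They showed that an equilibrium can be found in polynomial time if the teammates communicate during the play. It is hard to find if they only correlate before the play (TMECor) or do not communicate at all (TME), by reductions that include those of Koller and Megiddo (1992) and von Stengel and Forges (2008). Zhang, Farina, and Sandholm (2023) and Carminati et al. (2026) later classified the complexity of computing these values to high precision.

Less is known about approximation. The TMECor algorithm of Celli and Gatti repeatedly solves BR-T, the problem of finding the team's best response to a fixed strategy of the adversary. They proved that BR-T is APX-hard and that its approximation ratio on trees of depth $3h$ is at most $(7/8)^h$. Their trees have polynomial size only for constant $h$.

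Stronger bounds follow from the theory of two-prover one-round games, which are a special case of BR-T. Write $|L|$ for the number of leaves. Parallel repetition (Raz 1998) rules out the ratio $2^{-\log^{1-\varepsilon}|L|}$ unless NP has quasi-polynomial algorithms. The gap exponential time hypothesis rules out every ratio $|L|^{-o(1)}$ (Dinur 2016; see Dinur and Manurangsi 2018). Polynomial hardness for one-round games is a form of the sliding scale conjecture (Bellare et al. 1993), which is open. Polynomially small error has been achieved with $\mathrm{poly}(\log\log n)$ provers (Dinur, Harsha, and Kindler 2015), and by interactive oracle proofs with $O(\log\log n)$ queries (Arnon, Chiesa, and Yogev 2023).

**Original contributions.** We show that, unless P = NP, there is a constant $c>0$ such that no polynomial-time algorithm achieves a ratio better than $|L|^{-c}$ for BR-T, for the TMECor value, or for the TME value, with two teammates. For the first two problems the ratio $|L|^{-1/2}$ is achievable. Our games have an unbounded number of turns, so the result does not settle the sliding scale conjecture.

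We start from the recursive degree reduction used in low-error PCPs (Dinur et al. 2011; Dinur, Harsha, and Kindler 2015). It has about $\log\log n$ stages. For polynomially small error, each stage needs about $\log n$ random bits and as many answer bits, which makes the game tree superpolynomial. We remove the two overheads separately.

- All stages share one string of $O(\log n)$ random bits, which they read at different time scales. In the analysis we find a moment near which the team is not unusually lucky at any scale.
- A teammate can commit to $\Theta(b\log b)$ bits by exchanging $O(b)$ bits. The committed object is a permutation, and its properties are tested through the order in which information is revealed.

Several other ingredients are borrowed. We identify a polynomial in a list by its value at one point, as Sudan, Trevisan, and Vadhan (2001) and Dinur, Harsha, and Kindler (2015) do. We certify vanishing by quotient polynomials, as Ben-Sasson and Sudan (2008) do. Our accounting of information follows ideas of Raz (1998) and Rao (2011). Cygan et al. (2017) represent an assignment by a histogram and a permutation in a different setting.

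## 2 Preliminaries

We use the model of Celli and Gatti (2018). A STSA-EF-TG is a finite zero-sum extensive-form game with perfect recall between one team and one adversary $\mathcal A$. The tree is given explicitly, and $L$ is its set of leaves. Throughout, the team has two members and its utility lies in $[0,1]$.

Given a strategy $\bar r_{\mathcal A}$, BR-T asks for a pair of pure plans that maximizes the team's expected utility. Denote the optimum by $\mathrm{br}(\bar r_{\mathcal A})$. The TMECor value $v_{\rm Cor}$ is the team's maxmin utility over distributions on pairs of plans. The TME value $v_{\rm No}$ is the maxmin utility over product distributions. Thus $v_{\rm No}\le v_{\rm Cor}\le \mathrm{br}(\bar r_{\mathcal A})$.

**Definition 1 (Protocol).** A verifier draws a uniform *seed* from a finite set and sends a sequence of messages, each to one teammate. A message is a function of the seed and of the earlier answers, and it specifies the answers allowed. A teammate sees only her own conversation. At the end the verifier accepts or rejects. The *cost* is the binary logarithm of the number of pairs (seed, answer sequence).

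A protocol defines a STSA-EF-TG. The adversary chooses the seed at the root, a teammate's information sets are her partial conversations, and the utility is 1 upon acceptance and 0 otherwise. This game has perfect recall and $2^{\rm cost}$ leaves. In upper bounds on acceptance we may assume that strategies are pure.

Degree means total degree, and $\mathrm{dist}$ is relative Hamming distance. Size parameters are assumed to be sufficiently large. Besides the Schwartz–Zippel, Hoeffding and McDiarmid inequalities, we use five known results.

**Fact 1** (Arora and Sudan 2003; in this form Harsha et al. 2024, Theorem 1.5). There is $\tau_0>0$ with the following property. Let $\varepsilon>\varepsilon_0>(d/q)^{\tau_0}$ and $f:\mathbb F_q^m\to\mathbb F_q$. Assign to each line a univariate polynomial of degree at most $d$. If it agrees with $f$ at a random point of a random line with probability at least $\varepsilon$, then some polynomial of degree at most $d$ agrees with $f$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\mathbb F_q^m$.

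**Fact 2** (Spielman 1996). There are systematic binary codes of constant rate and constant relative distance $\delta_0>0$ whose encoding circuits have linear size and can be built in polynomial time.

**Fact 3** (Ben-Sasson and Sudan 2008; Dinur 2007). A circuit of size $S$ with input $x$ can be converted in polynomial time into $S\,\mathrm{polylog}\,S$ Boolean constraints of constant arity on $x$ and auxiliary variables. Every accepted $x$ extends to a satisfying assignment. If $x$ has distance at least $\delta$ from every accepted input, every extension violates an $\Omega(\delta)$ fraction of the constraints.

**Fact 4** (Ajtai, Komlós, and Szemerédi 1987). From $r+O(k)$ random bits one can efficiently generate $k$ elements of $\{0,1\}^r$ such that, for each constant $\rho>0$, any fixed set of density at least $\rho$ is missed with probability $2^{-\Omega(k)}$.

**Fact 5** (Friedgut, Kalai, and Naor 2002). A function $\{\pm1\}^b\to\{\pm1\}$ with Fourier weight $1-\delta$ at degree one is $O(\delta)$-close to $\pm x_i$ for some $i$.

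We apply Fact 1 through the following lemma, proved in the Appendices.

**Lemma 1 (List decoding).** There is a constant $\nu\in(0,10^{-3})$ such that the following holds for large $q$ and $d\le q^\nu$. Give each $z\in\mathbb F_q^m$ a set $\mathcal R(z)$ of at most $q^\nu$ values. Call a polynomial of degree at most $d$ on a line *popular* if its value lies in $\mathcal R(z)$ for at least a $q^{-\nu}$ fraction of the points $z$ of the line. Then there is a list of at most $q^{5\nu}$ polynomials of degree at most $d$ on $\mathbb F_q^m$ such that, on all but a $q^{-\nu}$ fraction of the lines, every popular polynomial is the restriction of a member of the list.

We call the remaining lines *exceptional*.

## 3 Approximating a Best Response, a TMECor, and a TME

**Theorem 1 (Polynomial inapproximability).** There is a constant $c>0$ for which it is NP-hard to distinguish the following two cases. The input is a STSA-EF-TG with two teammates, utilities in $\{0,1\}$, and an adversary who moves only at the root.

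1. Some pair of pure plans obtains utility 1 against every action of the adversary.
2. Every pair of plans obtains expected utility at most $|L|^{-c}$ against the uniform strategy of the adversary.

In the first case $v_{\rm No}=v_{\rm Cor}=\mathrm{br}(\text{uniform})=1$. In the second all three are at most $|L|^{-c}$. Hence none of them can be approximated with a ratio better than $|L|^{-c}$ unless P = NP. The next result, proved in the Appendices, shows that only the exponent can be improved for BR-T and $v_{\rm Cor}$.

**Proposition 1.** With two teammates, BR-T and $v_{\rm Cor}$ can be approximated with ratio $|L|^{-1/2}$ in polynomial time.

We prove Theorem 1 through an intermediate protocol whose answers are slightly too long.

**Definition 2 (Long protocol).** A *long protocol* with parameter $k$ has $2^{O(k)}$ seeds and $R=\Theta(\sqrt k)$ rounds. In each round each teammate receives a question that depends only on the seed. She then answers with $N$ bits, where $k/R\le N\le (k/R)\,\mathrm{polylog}\,k$. By the last round both teammates know the seed. For each seed, acceptance is decided by a circuit of size $k\,\mathrm{polylog}\,k$ on the answers. Questions and circuits are computable in time $2^{O(k)}$.

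An answer sequence is *$\varepsilon$-acceptable* if it can be made accepted by changing the answers in at most $\varepsilon R$ rounds.

**Theorem 2 (Long protocol construction).** There is $\varepsilon>0$ such that a graph on $n$ vertices can be mapped in polynomial time to a long protocol with $k=\Theta(\log n)$ and the following properties. If the graph is 3-colorable, some strategies are always accepted. Otherwise, for all strategies, the answers are $\varepsilon$-acceptable with probability at most $2^{-\varepsilon k}$.

**Theorem 3 (Answer compression).** Fix $\varepsilon>0$. A long protocol can be converted in time $2^{O(k)}$ into a protocol of cost $O(k)$. If some strategies are always accepted in the former, the same holds in the latter. If all strategies in the former give $\varepsilon$-acceptable answers with probability at most $p$, all strategies in the latter are accepted with probability at most $p+2^{-\Omega(k)}$.

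**Proof of Theorem 1.** Apply Theorems 2 and 3 to an instance of 3-coloring. The resulting game has $|L|\le 2^{Ck}=\mathrm{poly}(n)$ leaves and is built in polynomial time. A 3-colorable graph gives the first case. Otherwise the acceptance probability is at most $2^{-c'k}\le |L|^{-c'/C}$, for constants $C,c'>0$. $\Box$

The next three sections prove Theorems 2 and 3. Auxiliary notation is local to each section.

## 4 Building a Long Protocol

In this section a *digit* is an element of $\mathbb F_5$, and logarithms have base 5.

**Fields and blocks.** Let $\ell$ be the least integer with $16^\ell\ge C_0\log n$, where $C_0$ is a large constant. For $0\le i\le\ell$ put
$$f_i=4^{2\ell-i},\qquad q_i=5^{f_i},\qquad K_i=\mathbb F_5[X]/(X^{f_i}-2),\qquad w_i=4^{\ell+1-i}.$$
Each $K_i$ is a field (Lidl and Niederreiter 1997, Theorem 3.75). The map $X\mapsto X^4$ embeds $K_{i+1}$ in $K_i$, with basis $1,X,X^2,X^3$. Passing to coordinates in this basis only rearranges digits. Addition and multiplication in $K_i$ have circuits of size $f_i\,\mathrm{polylog}\,f_i$.

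Set $R=32w_0$, $u=16\cdot4^\ell$ and $k=Ru$. Then $k=\Theta(\log n)$, both $R$ and $u$ are $\Theta(\sqrt k)$, and $uw_i=64f_i$. Time $\tau$ means the end of round $\tau$.

Partition the rounds into consecutive *blocks of level $i$*, of length $w_i$. The *owner* of such a block is teammate 1 if $i$ is even and teammate 2 otherwise. The other teammate is its *partner*. For a block $B$ of level $i$ we use the following notions, whenever they exist.

- Its *coin block* is the block of level $i$ two places before $B$.
- For $i\ge1$, its *predecessor* $B^-$ is the last block of level $i-1$ that ends before the coin block begins. It starts less than $10w_i$ rounds before $B$.

A block of level 0 is *active* unless it is among the first three. Any other block is active if it has an active predecessor. A block is the predecessor of at most four blocks.

**Questions.** The seed consists of three strings of $k$ digits: a *secret* for each teammate, and the *coins*. Each string has a piece of $u$ digits for each round.

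We transform the secrets, processing the levels in increasing order. For each active block $B$ of level $i$, read three objects:

- $x\in K_i^{16}$, the first quarter of the owner's current string on $B$;
- $t_B\in K_i$, the first $f_i$ digits of the third quarter of that string;
- $y_B\in K_i^{16}$, the coins in the first quarter of the coin block.

Put $z_B=(x,t_B)$ and overwrite $x$ by $o_B=x-t_By_B$. The *line of $B$* is $T\mapsto(o_B+Ty_B,T)$. It passes through $z_B$ at $T=t_B$.

Each teammate is given her original secret at the start. In round $\tau$ both receive the $\tau$-th piece of the coins and of the two final strings.

For any block $B$ of level $i$, let $s_B$ be the owner's string on $B$ just before level $i$ is processed. For fixed coins every overwriting step is a bijection, and it uses only coins from before its block. This gives two properties.

**(K1)** Given the coins revealed by the end of $B$, the string $s_B$ and the owner's final string on $B$ determine each other. If $B$ is active, its line is public after its first quarter, and $t_B$ is public after its third quarter.

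**(K2)** The string $s_B$ is a function of the owner's secret and of the coins revealed at least $16w_i$ rounds before $B$ starts. Indeed, only blocks of levels $i-2,i-4,\dots$ that contain $B$ affect it.

**Equations.** Each active block $B$ of level $i$ has a system $\mathcal E_B$ in 68 unknown polynomials from $K_i[X_1,\dots,X_{17}]$. The team will announce a vector $a_B\in K_i^{68}$, meant to be the value of a solution at $z_B$.

At level 0, identify the vertices with elements of $K_0$ and let $V(X)$ be the product of $X-\alpha$ over all vertices $\alpha$. Let $D,E\in K_0[X_1,X_2]$, of degree less than $n$ in each variable, interpolate the indicators of equality and adjacency. The system is
$$F_1^3-1=V(X_1)Q_1,\qquad F_2^3-1=V(X_2)Q_2,$$
$$D\cdot(F_1-F_2)+E\cdot(F_1^2+F_1F_2+F_2^2)=V(X_1)Q_3+V(X_2)Q_4. \tag{1}$$
The other 62 unknowns are unused.

The field $K_0$ contains three cube roots of unity. If $\chi$ interpolates a proper coloring by these roots, then $F_j=\chi(X_j)$ and polynomial division give a solution of degree at most $d_0=4n$. Conversely, take a solution of any degree. For each vertex $\alpha$, the polynomial $F_j|_{X_j=\alpha}$ has cube 1, so it is a constant $\chi_j(\alpha)$. The last equation gives $\chi_1=\chi_2$ and, since $3\ne0$, different colors at adjacent vertices. So (1) is solvable exactly when the graph is 3-colorable.

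Put $r_i=\lfloor d_i^{1/16}\rfloor+1$ and $d_{i+1}=16r_i+68$. For a block $B$ of level $i+1$, the system is the single equation
$$G-\sum_{p=1}^{68}a_{B^-,p}\,X_{17}^{\,p}=\sum_{j=1}^{16}\Big(X_j-t_{B^-}^{\,r_i^{j-1}}\Big)Q_j. \tag{2}$$
Here $G,Q_1,\dots,Q_{16}$ have coefficients in $K_i$. Their coordinates over $K_{i+1}$ are the 68 unknowns.

We have $\log d_i\le16^{-i}\log d_0+O(1)$, so $d_\ell=O(1)$. For the soundness proof define $e_\ell=d_\ell$ and $e_i=e_{i+1}r_i^{15}$. Then $\log e_i\le2\cdot16^{-i}\log d_0+O(\ell)$. For large $C_0$ it follows that $e_i\le q_i^\nu$ for all $i$, and that $d_0\le q_0^\nu$.

**Answers.** For each active block $B$ of level $i$ the team makes the following announcements. Each takes place during a *window* of rounds.

1. The owner announces $a_B$. If $i=0$, the window is the block three places before $B$. Otherwise she announces the four entries belonging to $G$ in the second quarter of $B^-$, and the other entries in the fourth quarter of $B^-$.
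2. The partner repeats $a_B$ in the fourth quarter of $B$.
3. If $i=\ell$, the partner announces 68 univariate polynomials of degree at most $d_\ell$ in the second quarter of $B$.

An announcement is encoded by Fact 2 and spread evenly over its window. After padding, the relative distance is at least $\delta_0/2$. Each round lies in $O(1)$ windows per level and carries $O(u)$ bits for each, so $N=O(u\ell)$.

The verifier checks that all encodings are valid. For each active $B$ it also checks three conditions:

- the two copies of $a_B$ agree;
- $a_B$ satisfies $\mathcal E_B$ evaluated at $z_B$;
- if $i=\ell$, the announced polynomials take the values $a_B$ at $t_B$.

Once the constants determined by the seed are hard-wired, these are $O(1)$ field operations per block. The circuit therefore has size $k\,\mathrm{polylog}\,k$.

**Proof of Theorem 2: completeness.** The teammates fix a coloring and use the resulting solution of (1). Suppose the solution for $B^-$ has degree at most $d_i$, and let $g_1,\dots,g_{68}$ be its restrictions to the line of $B^-$. Writing exponents in base $r_i$ gives polynomials $\tilde g_p$, of degree less than $r_i$ in each variable, with
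$$\tilde g_p(T,T^{r_i},\dots,T^{r_i^{15}})=g_p(T).$$
Put $G=\sum_p\tilde g_pX_{17}^p$. Since $g_p(t_{B^-})=a_{B^-,p}$, division gives a solution of (2) of degree at most $d_{i+1}$.

By (K1), both teammates know $G$ after the first quarter of $B^-$ and the $Q_j$ after its third quarter. By (K2), the owner of $B$ already knows $z_B$ at those times. The partner knows the line of $B$ after its first quarter and $z_B$ after its third. So all announcements can be made on time, and they are accepted.

**Proof of Theorem 2: soundness.** Suppose some strategies give $\varepsilon$-acceptable answers with probability above $2^{-\varepsilon k}$, where $\varepsilon$ is a small constant. We show that (1) is solvable.

There are at most $2^R$ sets of rounds. So we can fix a set $\mathcal C$ of at most $\varepsilon R$ rounds and a set $S$ of at least $5^{3k-\varepsilon k}$ seeds on which the answers can be made accepted by changes inside $\mathcal C$. Let $\mu$ be the uniform distribution on $S$.

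From now on, read each announcement by decoding to a nearest valid codeword. The result is a function of the announcer's view at the end of the window. Call an active block *intact* if less than a $\delta_0/4$ fraction of each of its windows lies in $\mathcal C$. On $S$, the announcements of an intact block equal those of the corrected, accepted sequence.

Let $I^j_\tau$ be the view of teammate $j$ at time $\tau$. The *history* $H_\tau$ consists of the public pieces up to time $\tau$ and the vectors $a_B$ of the intact blocks that have ended. Each teammate can compute a version of $H_\tau$ from her own view and announcements. The two versions coincide on $S$.

*Step 1: charging the rounds.* For functions $X,Y$ on $S$ and a seed $\omega\in S$, write
$$h(X\mid Y)=-\log\mu\big(X=X(\omega)\mid Y=Y(\omega)\big).$$
This quantity is nonnegative and obeys the chain rule exactly. Put $\lambda=\log k$. We use two inequalities.

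- $h(X\mid Y)\le\log M+\lambda$, if $X$ takes at most $M$ values for each value of $Y$.
- $h(X\mid Y')\le h(X\mid Y)+\lambda$, if $Y$ is a function of $Y'$.

Each fails with probability at most $1/k$. This follows from Markov's inequality, because $\mathbb E[1/\mu(X\mid Y)]\le M$ and $\mathbb E[\mu(X\mid Y)/\mu(X\mid Y')]\le1$. We use $O(1)$ instances per round and per block, hence $O(R)$ in total. Call a seed *typical* if all of them hold. Typical seeds have measure at least $1/2$.

Fix a typical seed and define
$$x^0_\tau=h(H_\tau\mid H_{\tau-1})-3u,\qquad x^j_\tau=2u-h(I^j_\tau\mid I^j_{\tau-1})\quad(j=1,2).$$
Let $\pi^0,\pi^1,\pi^2$ be the pieces of the coins and of the two final strings in round $\tau$. The piece $\pi^j$ is a function of $I^j_{\tau-1}$, so $x^j_\tau\ge-\lambda$ for $j=1,2$. Moreover,
$$\begin{aligned}h(H_\tau\mid H_{\tau-1})&\ge h(\pi^1\mid H_{\tau-1})+h(\pi^0,\pi^2\mid H_{\tau-1},\pi^1)\\&\ge h(\pi^1\mid I^2_{\tau-1})+h(\pi^0,\pi^2\mid I^1_{\tau-1})-2\lambda\\&\ge(u-x^2_\tau-\lambda)+(2u-x^1_\tau)-2\lambda .\end{aligned}$$
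Thus $x^0_\tau+x^1_\tau+x^2_\tau\ge-3\lambda$. Together these lower bounds give
$$|x^0_\tau|+|x^1_\tau|+|x^2_\tau|\le x^0_\tau+3x^1_\tau+3x^2_\tau+14\lambda .$$
Each of $H_R,I^1_R,I^2_R$ determines the seed. Hence $\sum_\tau x^0_\tau=\log|S|-3k\le0$, and for $j=1,2$,
$$\sum_\tau x^j_\tau=2k-\log|S|+h(I^j_0)\le\varepsilon k+\lambda .$$
Define the *charge* of round $\tau$ as
$$c_\tau=|x^0_\tau|+|x^1_\tau|+|x^2_\tau|+u\cdot\mathbf 1[\tau\in\mathcal C].$$
Since $\lambda R=o(k)$, the total charge is at most $8\varepsilon k$.

*Step 2: a time with small charge at every scale.* As in the rising sun lemma, let $\tau^*\in\{0,\dots,R\}$ minimize $\sum_{\tau\le\tau^*}(c_\tau-16\varepsilon u)$. Comparing with time $R$ gives $16\varepsilon u(R-\tau^*)\le8\varepsilon k$, so $\tau^*\ge16w_0$. Comparing with time $\tau^*-16w_i$ gives, for every $i$,
$$\sum_{\tau^*-16w_i<\tau\le\tau^*}c_\tau\le256\,\varepsilon uw_i=2^{14}\varepsilon f_i=:\Delta_i. \tag{3}$$
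Fix the most frequent value of $\tau^*$, and let $S^*$ be the set of typical seeds with this value. Then $\mu(S^*)\ge1/(2R)$.

Let $B_\ell$ be the last block of level $\ell$ that ends by time $\tau^*$, and let $B_{i-1}=B_i^-$. Block $B_i$ starts less than $2w_\ell+10\sum_{j>i}w_j<6w_i$ rounds before $\tau^*$. So these blocks exist and are active, and $B_i$ and its windows lie in the interval of (3). That interval contains at most $256\varepsilon w_i$ rounds of $\mathcal C$, while each window has at least $w_i/4$ rounds.

Choose $\varepsilon$ so small that every $B_i$ is therefore intact and $\Delta_i\le\nu f_i/4$. All checks on the blocks $B_i$ then hold on $S$.

*Step 3: extracting solutions.* We prove the following statement for $i=\ell,\dots,0$.

> $(\ast_i)$ There are univariate polynomials $g_1,\dots,g_{68}$ of degree at most $e_i$, which are functions of the partner's view at the middle of $B_i$, such that $g_p(t_{B_i})=a_{B_i,p}$ for all $p$. This holds on $S^*$ outside a set of measure at most $\sum_{j>i}q_j^{-\nu/2}$.

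For $i=\ell$, take the announced polynomials. Now assume $(\ast_i)$. Write $B=B_i$ and $q=q_i$, and let $\tau'$ be the end of $B$. Let $O_\tau$ and $P_\tau$ be the views of its owner and its partner.

Fix $p$, write $a=a_{B,p}$, and let $\sigma=\sigma_p$ be the end of the window in which the owner announces $a$. Time $\sigma$ is a boundary between blocks of level $i$, and it is no later than the start of the coin block. Let $\mathbf s=\mathbf s_p$ list the strings $s_{B'}$ of the level-$i$ blocks $B'$ in $(\sigma,\tau']$. It has $M=u(\tau'-\sigma)$ digits.

By (K2), $(H_\sigma,\mathbf s,a)$ is a function of $O_\sigma$. By (K1), it is also a function of $H_{\tau'}$. Again by (K1), once $P_\sigma$ is given, the view $P_{\tau'}$ is equivalent to the pair formed by $\mathbf s$ and the $M$ coin digits of $(\sigma,\tau']$. On $S^*$, inequality (3) now gives
$$\begin{aligned}h(H_{\tau'}\mid H_\sigma)&\le3M+\Delta_i,\\ h(\mathbf s\mid H_\sigma)&\ge h(\mathbf s\mid P_\sigma)-\lambda\ge h(P_{\tau'}\mid P_\sigma)-M-2\lambda\ge M-\Delta_i-2\lambda,\\ h(H_{\tau'}\mid H_\sigma,\mathbf s,a)&\ge h(H_{\tau'}\mid O_\sigma)-\lambda=h(O_{\tau'}\mid O_\sigma)-\lambda\ge2M-\Delta_i-\lambda .\end{aligned}$$
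By the chain rule, and since $\lambda=o(f_\ell)$,
$$h(a\mid H_\sigma,\mathbf s)\le3\Delta_i+3\lambda\le\nu f_i. \tag{4}$$

Let $\mathbf s_p^-$ be $\mathbf s_p$ with the digits of $z_B$ removed. Define
$$\mathcal R_p(z)=\big\{\alpha:\ \mu(a_{B,p}=\alpha\mid H_{\sigma_p},\mathbf s^-_p,\,z_B=z)\ge q^{-\nu}\big\},$$
taking the empty set when the condition has measure zero. These sets have at most $q^\nu$ elements, and (4) says that $a_{B,p}\in\mathcal R_p(z_B)$ on $S^*$. Let $\mathcal L_p$ be the list given by Lemma 1 for degree $e_i$. It is a function of $(H_{\sigma_p},\mathbf s_p^-)$.

Call a view $P_{\tau'}$ *bad* if one of the following holds. Histories and $\mathcal E_B$ are computed here from the partner's own announcements, so the definition makes sense outside $S$.

1. For some $p$, the value $g_p(t_B)$ lies in $\mathcal R_p(z_B)$, but no member of $\mathcal L_p$ takes this value at $z_B$.
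2. Two distinct members of some $\mathcal L_p$ agree at $z_B$.
3. Some tuple in $\prod_p\mathcal L_p$ satisfies $\mathcal E_B$ at $z_B$ without solving it.

We count bad views under the uniform distribution. Take $\sigma=\min_p\sigma_p$, with the corresponding $\mathbf s$ and $M$. Fix $P_\sigma$, and fix all the $2M$ further digits except those of $z_B$ and $y_B$. This fixes every $P_{\sigma_p}$, hence all $\mathcal R_p$ and $\mathcal L_p$, and also $\mathcal E_B$.

The partner's view at the middle of $B$ now depends only on $(o_B,y_B)$. So each $g_p$ depends only on the line. The line is uniform among those on which the last coordinate is not constant, and these are at least half of all lines. The parameter $t_B$ is uniform and independent of the line.

The first event requires an exceptional line, or an unpopular $g_p$ that hits $\mathcal R_p$ at $t_B$. Its probability is at most $68\cdot3q^{-\nu}$. By Schwartz–Zippel, the other two have probability $O(q^{340\nu}\cdot q^{\nu-1})\le q^{-1/2}$. So an $O(q^{-\nu})$ fraction of the $5^{2M}$ continuations of $P_\sigma$ is bad.

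By (3), every continuation that occurs on $S^*$ has conditional $\mu$-probability at most $5^{\Delta_i-2M}$. Therefore
$$\mu(S^*\cap\text{bad})\le5^{\Delta_i}\cdot O(q^{-\nu})\le q^{-\nu/2}.$$

Take a seed of $S^*$ that is not bad and satisfies the equalities in $(\ast_i)$. For each $p$, exactly one member of $\mathcal L_p$ takes the value $a_{B,p}$ at $z_B$, and these members solve $\mathcal E_B$. The $p$-th member is determined by $(H_{\sigma_p},\mathbf s_p,a_{B,p})$. It is therefore a function of $O_{\sigma_p}$, which we set to zero where there is no unique such member.

If $i\ge1$, the resulting polynomial $G$ is a function of the view of the partner of $B_{i-1}$ at the middle of $B_{i-1}$. Substitute $X_j=T^{r_{i-1}^{j-1}}$ for $j\le16$ and take the coefficient of $X_{17}^p$. It has degree at most $e_{i-1}$, and by (2) its value at $t_{B_{i-1}}$ is $a_{B_{i-1},p}$. This proves $(\ast_{i-1})$.

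For $i=0$ the same argument gives a solution of (1) on $S^*$, outside a set of measure at most $(\ell+1)q_\ell^{-\nu/2}=2^{-\Omega(\sqrt k)}$. This is less than $\mu(S^*)$, so the graph is 3-colorable. $\Box$

## 5 Committing to a String

From now on logarithms have base 2.

**Lemma 2 (Commitment).** Fix $\gamma>0$. Let $\Sigma$ be an alphabet and $\mathcal F$ a family of subsets of $\Sigma$ with $|\Sigma||\mathcal F|\le\sqrt b$. There is a protocol of cost $O(b)$ with two phases.

The *commit phase* involves one teammate, the *committer*, whose only question is a random key $Z$. In the *opening phase* both teammates are given a *claim* $(A_1,\dots,A_b)\in\mathcal F^b$. The committer then receives only one more random key. All other messages go to the other teammate, the *opener*. The protocol has two properties.

1. Suppose the committer knows $a\in\Sigma^b$ at the start, the opener knows $a$ at the opening, and $a_i\in A_i$ for all $i$. Then they can always be accepted.
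2. For each strategy in the commit phase there is a map $Z\mapsto\hat a\in\Sigma^b$ with the following property. Fix any claim and any opening strategies in which the opener starts with no information about $Z$. The probability that the verifier accepts while $\hat a_i\notin A_i$ for more than $\gamma b$ indices is $2^{-\Omega(b)}$.

The committer will reveal the sorted version of $a$ and be bound to the permutation that sorts it. We first describe the test that binds her.

**The key test.** A *coloring* is a string $J\in(\{\pm1\}^4)^b$ over 16 ordered colors. Its four layers are $J^1,\dots,J^4\in\{\pm1\}^b$. Let $Q$ be a large constant.

The committer receives a uniform key $Z\in[Q]^b$ and returns $X\in[Q]^b$. To test a pair $(J,T)$ of colorings, the verifier first checks that each color is equally frequent in both. Then it goes through the colors in order. For each color it shows the opener $X$ on the positions of that color in $J$, and she must state $Z$ on the positions of that color in $T$.

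If the teammates share a permutation $\pi$ with $T_{\pi(i)}=J_i$, they pass by using $X_i=Z_{\pi(i)}$.

Call a set of pairs of vectors in $\{\pm1\}^b$ *$\theta$-isometric* if any two of its pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ satisfy
$$|\mathrm{dist}(\alpha,\alpha')-\mathrm{dist}(\beta,\beta')|\le\theta .$$

**Lemma 3 (Key test).** For each $\theta>0$ there is $Q$ with the following property. For every function $Z\mapsto X$ there are $\theta$-isometric sets $W_Z$ such that, for every fixed pair $(J,T)$ and strategy of the opener, the probability that the test passes while some $(J^l,T^l)$ is outside $W_Z$ is at most $2^{1-b}$.

**Proof.** Consider two pairs $(J,T)$ and $(J',T')$, each with a strategy of the opener. Suppose both pass on a set of keys of density $Q^{-\Delta}$. Let $Z$ be uniform on this set, and let $\mathsf H$ be entropy in base $Q$.

The opener recovers $Z$ from $X$, so $\mathsf H(X)=\mathsf H(Z)=b-\Delta$. Hence, for every set $I$ of positions, $\mathsf H(X_I)$ and $\mathsf H(Z_I)$ lie between $|I|-\Delta$ and $|I|$.

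Let $I_1$ and $I_1^*$ be the positions of an initial segment of the colors in $J$ and in $T$. They have the same size, and $Z_{I_1^*}$ is a function of $X_{I_1}$. So $\mathsf H(X_{I_1}\mid Z_{I_1^*})\le\Delta$. Define $I_2$ and $I_2^*$ likewise from $(J',T')$ and any initial segment. For $I=I_1\cup I_2$ and $I^*=I_1^*\cup I_2^*$ we get
$$|I^*|-\Delta\le\mathsf H(Z_{I^*})\le\mathsf H(X_I)\le|I|,$$
$$|I|-\Delta\le\mathsf H(X_I)\le\mathsf H(Z_{I^*})+2\Delta\le|I^*|+2\Delta .$$
Thus $|I|$ and $|I^*|$ differ by at most $3\Delta$. By inclusion–exclusion, each of the 256 pairs of colors occurs in $(J,J')$ and in $(T,T')$ equally often up to $12\Delta$.

It follows that, if the eight pairs of layers are not $\theta$-isometric, then $\Delta\ge\theta b/3072$. Choose $Q$ so that this implies $Q^{-\Delta}\le2^{-19b}$.

For each $(J,T)$, select strategies of the opener greedily. Add a strategy as long as it passes on a set of density at least $2^{-b}$ that is not covered by the strategies already selected for $(J,T)$. At most $2^b$ strategies are selected per pair, and at most $2^{9b}$ in total.

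Let $W_Z$ consist of the pairs of layers of all $(J,T)$ for which a selected strategy passes on $Z$. By a union bound, $W_Z$ is $\theta$-isometric outside a set of keys of density $2^{18b}2^{-19b}=2^{-b}$. For those keys redefine $W_Z=\emptyset$. By the stopping rule, any strategy passes on less than a $2^{-b}$ density of keys that are not covered. $\Box$

A *signed permutation* permutes the coordinates of $\{\pm1\}^b$ and negates some of them. The next lemma is proved in the Appendices.

**Lemma 4 (Rigidity).** There is a constant $C\ge1$ such that every $\theta$-isometric set $W$ admits a signed permutation $\Pi$ with the following property. For all but an $e^{-\theta^2b/2}$ fraction of $x\in\{\pm1\}^b$, every $(\alpha,\beta)\in W$ with $\mathrm{dist}(\alpha,x)\le\theta$ has $\mathrm{dist}(\beta,\Pi x)\le C\theta$.

**Proof of Lemma 2.** Order $\Sigma$ and $\mathcal F$. Choose $\theta<\gamma/(16C^2)$ and take $Q$ from Lemma 3.

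*The protocol.* In the commit phase the committer sends a sorted string $g\in\Sigma^b$. She then receives a key $Z$ and returns $X$. The opening has four steps.

1. The opener sends a sorted list of pairs $(\kappa_j,c_j)\in\mathcal F\times\Sigma$ for $j\in[b]$, with $c_j\in\kappa_j$. The committer receives a second key $Z'$ and returns $X'$.
2. The verifier draws a uniform coloring $J$. The opener produces parts of two colorings $U,T$ in four passes.
   - In pass 1, the sets $\kappa\in\mathcal F$ are taken in increasing order. For each, she is shown $J^1_j$ for all $j$ with $\kappa_j=\kappa$ and outputs $U^1_i$ for all $i$ with $A_i=\kappa$.
   - Pass 2 does the same with layer 2, in decreasing order.
   - In pass 3, the symbols $c\in\Sigma$ are taken in increasing order. For each, she is shown $J^3_j$ for all $j$ with $c_j=c$ and outputs $T^3_i$ for all $i$ with $g_i=c$.
   - Pass 4 does the same with layer 4, in decreasing order.
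3. She outputs the remaining layers of $U$ and $T$.
4. The verifier runs the key test on $(U,T)$ with $(Z,X)$, and then on $(J,U)$ with $(Z',X')$. It accepts if both pass.

There are at most $(b+1)^{\sqrt b}$ sorted lists of each kind, so the cost is $O(b)$.

*Completeness.* The teammates use canonical sorting permutations $\pi$ and $\sigma$, so that
$$g_{\pi(i)}=a_i,\qquad(\kappa_j,c_j)=(A_{\sigma(j)},a_{\sigma(j)}).$$
The opener sets $U_{\sigma(j)}=T_{\pi\sigma(j)}=J_j$, which respects the order of every pass. The committer uses $\pi$ for the first key and $\sigma$ for the second.

*Soundness.* Lemma 3 gives sets $W_Z$ for the committer's first function. Let $\Pi$ be given by Lemma 4 for $W_Z$ with parameter $C\theta$, and write $(\Pi x)_{\pi(i)}=\pm x_i$. Define $\hat a_i=g_{\pi(i)}$. This depends only on $Z$ and on the strategy in the commit phase.

For fixed $Z$, Lemma 3 also gives sets $W'_{Z'}$ for her second function. Lemma 4 with parameter $\theta$ gives $\Pi'$, with $(\Pi'x)_{\sigma(j)}=\pm x_j$. Both $\Pi$ and $\Pi'$ are independent of $J$.

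When a key test begins, the opener's view is independent of the key of that test. So, except with probability $2^{2-b}$, acceptance implies $(J^l,U^l)\in W'_{Z'}$ and $(U^l,T^l)\in W_Z$ for all $l$. Given the keys, $J^l$ and $\Pi'J^l$ are uniform. By Lemma 4, except with probability $2^{-\Omega(b)}$, acceptance therefore implies
$$\mathrm{dist}(U^l,\Pi'J^l)\le C\theta,\qquad\mathrm{dist}(T^l,\Pi\Pi'J^l)\le C^2\theta\qquad\text{for all }l. \tag{5}$$

Fix keys for which $\hat a$ violates more than $\gamma b$ entries of the claim. If $A_{\sigma(j)}=\kappa_j$ and $g_{\pi\sigma(j)}=c_j$, then $\hat a_{\sigma(j)}\in A_{\sigma(j)}$. So one of the four inequalities
$$A_{\sigma(j)}<\kappa_j,\qquad A_{\sigma(j)}>\kappa_j,\qquad g_{\pi\sigma(j)}<c_j,\qquad g_{\pi\sigma(j)}>c_j$$
holds for at least $\gamma b/4$ indices $j$. Say it is the $l$-th.

For each such $j$, in pass $l$ the opener outputs the bit that (5) compares with $\pm J^l_j$ before she sees $J^l_j$. These comparisons fail independently with probability $1/2$. Except with probability $2^{-\Omega(b)}$, at least $\gamma b/16$ of them fail, which contradicts (5). $\Box$

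## 6 Shortening the Answers

We now prove Theorem 3. Lemma 2 saves only a logarithmic factor, and it tolerates a small fraction of false entries. We therefore make the acceptance condition locally testable and add one step of low-degree encoding.

**Local tests.** Encode each of the $2R$ answers by Fact 2, and let $x$ be the concatenation. For each seed, apply Fact 3 to the circuit that checks that $x$ encodes an accepted sequence. By repeating and padding constraints, we may assume there are exactly $M=k\,\mathrm{polylog}\,k$ of them for every seed, with $M\ge|x|$.

Let $y$ be a string of $\Theta(M)$ bits that holds copies of the variables. Each variable has at least as many copies as occurrences, and each bit of $x$ has at least $M/|x|$ copies. A *test* has two parts:

- it checks a random constraint on a random copy of each of its variables;
- it compares a random bit of $x$ with a random copy of that bit.

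Each choice need only be uniform up to a factor of 2, so a test is specified by $O(\log k)$ random bits.

Suppose $x$ has distance at least $\delta$ from all accepted inputs. Then, for every $y$, an $\Omega(\delta)$ fraction of the tests fails. To see this, draw one copy of each variable independently, and let $x'$ be the resulting input. The first part fails with probability at least a constant times the expected distance from $x'$ to the accepted inputs. The second fails with probability $\Omega(\mathbb E\,\mathrm{dist}(x,x'))$. These two distances sum to at least $\delta$.

**Cells.** Put $s=\lceil\nu^{-1}\log\log k\rceil$ and $q=2^s$. Cut each encoded answer evenly into $\lceil k/(sR)\rceil$ *cells*, held by the teammate who gives that answer. Cut $y$ evenly into $\lceil k/s\rceil$ cells, held by teammate 1. Each teammate holds $\Theta(k/s)$ cells, and a test reads a given cell with probability $O(s/k)$.

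Fix $\Omega_0\subset\mathbb F_q$ of size $\lceil\log^{1/10}k\rceil$. A cell has $\mathrm{polylog}\,k$ bits, so for some constant $m\ge2$ its bits can be indexed by points of $\Omega_0^m$. They are then values of a polynomial $P$ of degree at most $m|\Omega_0|$. Put $d=m|\Omega_0|(s^2+1)$, so that $d\le\log k\le q^\nu$. Fix distinct $\xi_1,\dots,\xi_{s^2}\in\mathbb F_q$ and let $V(T)=\prod_j(T-\xi_j)$.

**The protocol.**

1. Run the long protocol. Instead of giving an answer, a teammate goes through its cells one at a time. For each she receives a uniform $z\in\mathbb F_q^m$ and returns a *tag*, meant to be $P(z)$. After the last round, teammate 1 does the same for the cells of $y$.
2. The verifier draws $k$ tests by Fact 4 and sends them to both teammates. Teammate 1 states the bits that they read. The *targets* of a cell are its points that are read. A cell with more than $s^2$ such points is *overloaded* and is given no targets.
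3. For each cell, fix a curve $\zeta$ of degree less than $s^2$, determined by the targets, such that $\zeta(\xi_j)$ is the $j$-th target. Draw $t\in\mathbb F_q\setminus\{\xi_1,\dots,\xi_{s^2}\}$, $t'\in\mathbb F_q$ and $\beta\in\mathbb F_q^m$ uniformly. Choose $\alpha$ so that the surface
$$\Gamma(T,T')=\zeta(T)+V(T)(\alpha+T'\beta)$$
satisfies $\Gamma(t,t')=z$. Send $\Gamma$ to the teammate who does not hold the cell. Note that $\alpha,\beta,t,t'$ are independent and uniform on their ranges.
4. Each teammate uses Lemma 2 to commit to the bivariate polynomials $G=P\circ\Gamma$ of the other's cells, each repeated $s$ times.
5. The verifier reveals the randomness of steps 1–3 to both. The two commitments are opened, one after the other. The claim on each copy of $G$ is that $G(t,t')$ equals the tag and that $G(\xi_j,0)$ equals the stated bit of the $j$-th target.

The verifier accepts if the stated bits pass all $k$ tests and both openings are accepted.

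**Proof of Theorem 3.** In step 4 we have $b=\Theta(k)$, and $\Sigma$ is the set of bivariate polynomials of degree at most $d$. Thus $\log|\Sigma|=O(d^2s)=o(\log k)$ and $\log|\mathcal F|=O(s^2)$, so Lemma 2 applies. Each cell uses $O(s)$ random bits and answer bits. The total cost is $O(k)$.

Honest teammates know the seed after step 1, so each can compute all the polynomials $P$. Completeness follows.

*Extracting answers.* Fix arbitrary strategies. Given the holder's earlier questions, the tag of a cell is a function $f$ of $z$. Apply Lemma 1 with $\mathcal R(z)=\{f(z)\}$ and degree $d$. Let $\hat P$ be the first member of the list that agrees with $f$ at the actual point $z$, or zero if there is none.

The values of these polynomials on $\Omega_0^m$, with non-Boolean values replaced by 0, define strings $\hat x$ and $\hat y$. They are independent of the tests.

Decode each of the $2R$ parts of $\hat x$ to a nearest codeword. With all points $z$ fixed, this defines pure strategies in the long protocol. So the decoded answers are $\varepsilon$-acceptable with probability at most $p$. When they are not, $\hat x$ has distance at least $\varepsilon\delta_0/4$ from every accepted input. At least a constant fraction $\rho>0$ of the tests then fails on $(\hat x,\hat y)$.

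In that case, choose a constant $\gamma>0$ so small that any $7\gamma k/s$ cells are read by at most a $\rho/2$ fraction of the tests. There are only $2^{O(k/s)}=2^{o(k)}$ sets of cells. By Fact 4, the following holds except with probability $2^{-\Omega(k)}$.

> $(\dagger)$ For every set of at most $7\gamma k/s$ cells, some sampled test avoids the set and fails on $(\hat x,\hat y)$.

It remains to show that, upon acceptance and except with probability $2^{-\Omega(k)}$, the stated bits agree with $(\hat x,\hat y)$ outside $7\gamma k/s$ cells. This contradicts $(\dagger)$.

*Using the commitments.* The claims are fixed before any key is drawn. An opener has no information about the key of the commitment she opens, because in the other opening she is the committer and receives only a claim and a fresh key. So Lemma 2 applies to both commitments. It extracts $s$ polynomials $\hat G$ for each cell.

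With a suitable constant in Lemma 2, acceptance implies, except with probability $2^{-\Omega(k)}$, that at most $\gamma k$ entries of each claim are violated. For each holder there is then an index in $[s]$ whose copies violate the claim in at most $\gamma k/s$ cells.

*Comparing $\hat G$ with $\hat P$.* Fix a holder and an index in $[s]$. A cell has a *failure of the first kind* if one of the following holds:

- the line $\Gamma(t,\cdot)$ is degenerate or exceptional;
- two distinct members of the cell's list agree at $z$.

It has a *failure of the second kind* if one of the following holds:

- the line is nondegenerate and $\hat G(t,\cdot)$ is unpopular on it, but $\hat G(t,t')=f(z)$;
- some member $P'$ of the list has $P'\circ\Gamma\ne\hat G$ and $P'(z)=\hat G(t,t')$.

For the first kind, fix the seed of the long protocol and the tests. Expose $(\alpha,\beta,t,t')$ cell by cell, in the order of step 1. The function $f$ is determined by the earlier cells, and the new line and point are uniform. Each cell fails with conditional probability at most
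$$q^{-m}+q^{-\nu}+q^{10\nu}d/q\le2q^{-\nu}.$$

For the second kind, also fix all surfaces of the holder's cells, and the other teammate's points and key. This fixes every $\hat G$, while the pairs $(t,t')$ remain independent and uniform. Expose them in the same order. Each cell fails with conditional probability at most
$$q^{-\nu}+2q^{5\nu}d(s^2+1)/q\le2q^{-\nu}.$$

For either kind, more than $\gamma k/s$ cells fail with probability at most $2^{O(k/s)}(2q^{-\nu})^{\gamma k/s}=2^{-\Omega(k)}$. This bound survives a union over both holders and all $s$ indices.

Consider a cell that is not overloaded, has no failure, and whose $\hat G$ satisfies the claim. Then $\hat G(t,t')=f(z)$, so $\hat G(t,\cdot)$ is popular. It is the restriction of a member of the list, which must be $\hat P$. Hence $\hat G=\hat P\circ\Gamma$. Since $\Gamma(\xi_j,0)$ is the $j$-th target, the stated bits of this cell agree with $(\hat x,\hat y)$.

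There are $O(k/s^2)$ overloaded cells. Counting violated claims and both kinds of failure for both holders, at most $6\gamma k/s+O(k/s^2)\le7\gamma k/s$ cells are excluded. $\Box$

## 7 Conclusions

With two teammates, and unless P = NP, the best polynomial-time approximation ratio for BR-T and for the TMECor value is $|L|^{-\Theta(1)}$. The TME value is also hard to approximate within a polynomial factor. The constant $c$ in our proof is very small, and the correct exponent between $c$ and $1/2$ remains open. It also remains open whether polynomial hardness holds when each teammate moves a bounded number of times.

## Appendices

### A Proofs of the Lemmas

**Proof of Lemma 1.** Take $\nu<\min(10^{-3},\tau_0/4)$ and $\delta=q^{-3\nu}/4$. Let $\mathcal L$ contain every polynomial of degree at most $d$ whose value lies in $\mathcal R(z)$ for at least a $\delta$ fraction of the points.

Two distinct polynomials agree on at most a $d/q$ fraction of the points. If $\mathcal L$ has at least $j$ members, inclusion–exclusion on their graphs gives $q^\nu\ge j\delta-j^2d/q$. This is false for $j=\lceil q^{5\nu}\rceil$, so $|\mathcal L|\le q^{5\nu}$.

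Remove from each $\mathcal R(z)$ the values of the members of $\mathcal L$ at $z$, and call the result $\mathcal R'(z)$. Suppose the conclusion fails. Then more than a $q^{-\nu}$ fraction of the lines carry a popular polynomial that is not a restriction of a member. Such a polynomial hits $\mathcal R'$ on at least a $q^{-\nu}-q^{5\nu}d/q\ge q^{-\nu}/2$ fraction of its line.

Choose $f(z)$ uniformly from $\mathcal R'(z)$, and put $f(z)=z_1^{d+1}$ if this set is empty. For some outcome, $f$ agrees with the line polynomials with probability at least $q^{-3\nu}/2=2\delta$. Fact 1 with $\varepsilon_0=\delta/2$ gives a polynomial of degree at most $d$ that agrees with $f$ on at least a $3\delta/2$ fraction of the points.

This polynomial agrees with $z_1^{d+1}$ on at most a $(d+1)/q\le\delta/2$ fraction. So it hits $\mathcal R'$ on at least a $\delta$ fraction and belongs to $\mathcal L$. But members of $\mathcal L$ never hit $\mathcal R'$. $\Box$

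**Proof of Lemma 4.** We may assume $W\ne\emptyset$. Let $\delta(x)$ be the distance from $x$ to the nearest first component of a pair in $W$, and let $\varphi(x)$ be the second component of that pair.

If $\mathbb E\,\delta(x)>2\theta$, McDiarmid's inequality gives $\Pr[\delta(x)\le\theta]\le e^{-2\theta^2b}$, and any $\Pi$ works. Assume therefore that $\mathbb E\,\delta(x)\le2\theta$. For any coupling of two uniform vectors $x,x'$ we then have
$$\mathbb E\,\big|\mathrm{dist}(\varphi(x),\varphi(x'))-\mathrm{dist}(x,x')\big|\le5\theta. \tag{6}$$

Let $\omega_0$, $\omega_1$ and $\omega_2$ be the Fourier weights of $\varphi_j$ at degree 0, at degree 1 and at higher degrees, averaged over $j\in[b]$. For independent $x,x'$, inequality (6) gives $\omega_0\le10\theta$. For $x,x'$ with correlation $1/2$ in each coordinate, it gives
$$\omega_0+\omega_1/2+\omega_2/4\ge1/2-10\theta .$$
Hence $\omega_2\le60\theta$ and $\omega_1\ge1-70\theta$. By Fact 5 there is a map $\Phi$ with $\Phi(x)_j=\pm x_{\kappa(j)}$ and $\mathbb E\,\mathrm{dist}(\varphi(x),\Phi(x))=O(\theta)$.

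Let $x'$ be $x$ with the coordinates outside the image of $\kappa$ negated. Then $\Phi(x)=\Phi(x')$, so (6) shows that there are only $O(\theta b)$ such coordinates. Changing that many values of $\kappa$ makes it a permutation. We obtain a signed permutation $\Pi$ with $\mathbb E\,\mathrm{dist}(\varphi(x),\Pi x)=O(\theta)$.

Finally, put
$$\psi(x)=\max_{(\alpha,\beta)\in W}\big[\mathrm{dist}(\beta,\Pi x)-\mathrm{dist}(\alpha,x)\big].$$
Every pair in $W$ satisfies $\mathrm{dist}(\beta,\varphi(x))\le\mathrm{dist}(\alpha,x)+\delta(x)+\theta$. So $\psi(x)\le\theta+\delta(x)+\mathrm{dist}(\varphi(x),\Pi x)$, and $\mathbb E\,\psi\le C'\theta$ for an absolute constant $C'$. Changing one coordinate of $x$ changes $\psi$ by at most $2/b$. By McDiarmid's inequality, $\psi(x)\le(C'+1)\theta$ except with probability $e^{-\theta^2b/2}$. Take $C=C'+2$. $\Box$

### B On the Approximation Algorithm

**Proof of Proposition 1.** For a leaf $l$, let $w_l$ be its utility times the probability that $\bar r_{\mathcal A}$ plays all the adversary's actions on the path to $l$. Let $q_j(l)$ be the sequence of teammate $j$ on that path.

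We use the linear relaxation of Celli and Gatti (2018). It maximizes $\sum_lw_lx_l$ over realization plans $r_1,r_2$ and numbers $x_l$ with $0\le x_l\le r_j(q_j(l))$ for $j=1,2$. Its value $\Lambda(\bar r_{\mathcal A})$ is at least $\mathrm{br}(\bar r_{\mathcal A})$.

We compare two pairs of pure plans.

- Playing the optimal $r_1,r_2$ independently gives at least $\sum_lw_lx_l^2$. Replacing $r_1$ and then $r_2$ by a pure best response does not decrease this utility.
- A pair of plans that follows the path to the leaf of largest weight gives at least $\sum_lw_l/|L|$.

Let $A$ be the larger of the two utilities. By Cauchy–Schwarz,
$$\Lambda(\bar r_{\mathcal A})^2\le\Big(\sum_lw_lx_l^2\Big)\Big(\sum_lw_l\Big)\le|L|\,A^2 .$$
This proves the claim for BR-T.

By the minimax theorem, $v_{\rm Cor}=\min_{r_{\mathcal A}}\mathrm{br}(r_{\mathcal A})$. The number $\bar v=\min_{r_{\mathcal A}}\Lambda(r_{\mathcal A})$ is computed by one linear program, obtained by dualizing the inner maximum. The bounds above give $|L|^{-1/2}\,\bar v\le v_{\rm Cor}\le\bar v$. $\Box$
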